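\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Provable neural approximation beyond wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study shallow networks whose neurons are translates and scalar dilates of one decaying activation function, with the error measured in $L^2(\R^d)$. We prove that this architecture can match any dictionary. Given countably many dictionaries with polynomial localization, we construct a single activation whose networks reproduce their $N$-term approximations with $N^{1+o(1)}$ neurons and polynomially bounded parameters. Curvelets, Gabor systems and conventional ridge networks are all covered, although the neurons have no parameter for direction or modulation. The activation can be taken band-limited and oscillatory, or compactly supported with any finite smoothness. This regularity threshold is sharp: smooth activations without oscillating tails never improve on the wavelet exponent, for any class of functions. With unrestricted parameters, the same threshold decides whether networks of a fixed width can be dense.
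\end{abstract}

\section{Introduction}

Universal approximation theorems \cite{Cyb} show that neural networks can approximate very general functions. Estimates for the number of neurons are usually obtained by letting a network imitate a dictionary whose approximation properties are known. Deep networks can imitate wavelets, shearlets and Gabor systems, and so they attain the optimal rates for many different function classes at once \cite{BGKP,EPGB}.

Wavelet-based networks \cite{ZB,SCC,FSS} have a more rigid structure. Hur, Lim and Lim \cite{HLL} formulated it as the \emph{scalar-weight vector-bias network}, or W$\vec B$-Net,
\begin{equation}\label{eq:net}
\Psi(x)=\sum_{l=1}^N\alpha_l\,\sigma(\gamma_lx+\theta_l),\qquad x,\theta_l\in\R^d,\quad \alpha_l\in\R,\quad\gamma_l\in\R\setminus\{0\},
\end{equation}
where $\sigma:\R^d\to\R$ decays at infinity. They obtained the rate $N^{-1/2}$ in $L^2(\R^d)$ for functions with an absolutely summable expansion in wavelets built from $\sigma$. Their aim was to admit oscillatory and non-smooth activations. For smooth, well-localized activations such as the Gaussian, the higher wavelet rates on Besov spaces are also known \cite{KP,HR}.

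These results say that networks do as well as wavelets. They do not say whether an oscillatory or non-smooth activation can do better, or by how much. A neuron in \eqref{eq:net} cannot be rotated, stretched in one direction or modulated, so isotropic wavelets might seem to be the limit. Recent time-frequency results for shallow networks modify the neurons by windows or chirps \cite{ACC,HLLS}. We show that, at the level of approximation exponents, the architecture \eqref{eq:net} needs no modification.

We call $N$ the \emph{width} of \eqref{eq:net}. Its \emph{size} is the largest of the numbers $|\alpha_l|$, $|\gamma_l|$, $|\gamma_l|^{-1}$ and $|\theta_l|$. For $r\in\{1,2,\dots,\infty\}$, let $\A_r$ be the space of real $C^r$ functions such that, for some $\epsilon>0$,
\begin{equation}\label{eq:decay}
|\partial^\nu\sigma(x)|\le C_\nu(1+|x|)^{-d-\epsilon-|\nu|},\qquad|\nu|\le r.
\end{equation}
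The case $r=2$ is the decay condition of \cite{HLL}, where $\sigma$ is also even and has integral one. The space $\A_\infty$ contains all Schwartz functions and the integrable inverse multiquadrics. A compactly supported function lies outside $\A_\infty$ when it is not smooth. A smooth function lies outside it when its derivatives do not gain decay, as happens for a tail like $|x|^{-a}\cos|x|$.

A \emph{dictionary} is a sequence $\D=(\phi_j)_{j\ge1}$ of real functions in $L^2(\R^d)$. We call it \emph{tame} if, for some $0<\eta\le1$ and $C$,
\begin{equation}\label{eq:tame}
\|(1+|x|)^\eta\phi_j\|_{L^2}+\|(1+|\xi|)^\eta\widehat{\phi_j}\|_{L^2}\le Cj^C\qquad(j\ge1).
\end{equation}
The elements may have jumps, and they need not be related to one another. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $r<\infty$, and let $\D_1,\D_2,\dots$ be tame dictionaries. There is an even function $\rho\in\A_r$, which can be chosen either band-limited or compactly supported, with the following property. Let
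\[
\sigma=\sigma_0+\delta\rho,\qquad\sigma_0\in\A_\infty,\quad\delta\ne0,
\]
and let $(\phi_j)$ be any one of the dictionaries. Then there is a constant $C$ such that, for all $N\ge3$ and $j\le N$, some W$\vec B$-Net $\Psi$ with activation $\sigma$ has
\[
\text{width}\le\exp\big(C\sqrt{\log N\,\log\log N}\big),\qquad\text{size}\le N^C,\qquad\|\phi_j-\Psi\|_{L^2(\R^d)}\le\frac1N.
\]
\end{theorem}

In particular, $\sigma$ can be an arbitrarily small perturbation of a Gaussian that satisfies all the hypotheses of \cite{HLL}. It is fixed before the target function is given, and each parameter of the network needs only $O(\log N)$ bits.

The theorem identifies the power of the architecture. For every bounded class of functions and every finite $r$, the best exponent over activations in $\A_r$ equals the best exponent over all tame dictionaries (Corollary~\ref{cor:exp}). For $r=\infty$, every activation with nonzero integral has exactly the wavelet exponent (Theorem~\ref{thm:wavelet}). On a Barron-type class, for example, the optimal exponent is $\frac12+\frac1d$ for finite $r$ and at most $\frac1d$ for $r=\infty$. Without a bound on the size, a fixed width can be dense in $L^2(\R^d)$ for an activation in $\A_r$ if and only if $r<\infty$ (Theorem~\ref{thm:fixed}).

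The idea of storing a table of functions in the activation is that of Maiorov and Pinkus \cite{MP}; see also \cite{Yar}. On a bounded domain, one neuron can move the desired entry into view, and the other entries are never seen. In $L^2(\R^d)$, every neuron carries the whole table with it. The problem is to cancel all the other entries with far fewer neurons than there are entries.

We do this by averaging small dilations about the desired entry. They leave that entry almost fixed and shift the phase of every other entry in proportion to its distance. We place the entries so that these phases cancel. The placement uses Behrend's device of digit vectors on a sphere \cite{Beh}, and the cancellation follows the decoding rule of matching vector codes \cite{Efr,DGY}. The additional step is to read the digits in blocks. This makes the cancellation valid on a frequency band of relative width $N^{-o(1)}$, so that an arbitrary dictionary element needs only $N^{o(1)}$ bands.

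Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, Section~\ref{sec:smooth} treats smooth activations, and Section~\ref{sec:conclusion} concludes. The appendices compare \eqref{eq:net} with conventional networks and give an elementary oscillatory activation that already improves on wavelets.

\section{Preliminary}\label{sec:pre}

\subsection{Neural networks}

We write $\|\cdot\|$ for the norm of $L^2(\R^d)$ and for the operator norm on that space. We set $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and
\[
\Lambda(n)=\exp\sqrt{\log n\,\log\log n},\qquad
\|f\|_{(m)}=\max_{|\nu|\le m}\sup_x(1+|x|)^{d+1+m}|\partial^\nu f(x)|.
\]
Constants denoted by $C$ may change from line to line.

A \emph{network operator} is a map $f\mapsto\sum_l\alpha_lf(\gamma_l\cdot+\theta_l)$, with width and size defined as for \eqref{eq:net}. Under composition, widths multiply, and sizes $W_1,W_2$ give size at most $2W_1W_2$.

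Dilation by $\gamma\ge1$ is a contraction of $L^2$ and commutes with $X=x\cdot\nabla$. Integrating $\frac{d}{d\tau}f(e^\tau x)=(Xf)(e^\tau x)$ gives
\begin{equation}\label{eq:dil}
\|f(\gamma\,\cdot)-f\|\le(\gamma-1)\|Xf\|\qquad(\gamma\ge1).
\end{equation}

\begin{definition}
For a bounded set $\F\subset L^2(\R^d)$, the \emph{network exponent} $s_\sigma(\F)$ is the supremum of the numbers $s\ge0$ for which the following holds with some $C$. For every $N\ge2$, every $f\in\F$ is within $CN^{-s}$ of a network \eqref{eq:net} of width $N$ and size at most $N^C$.
\end{definition}

\subsection{Dictionaries and wavelet expansions}

The corresponding notion for dictionaries is approximation with polynomial-depth search \cite{Don,BGKP}.

\begin{definition}
The \emph{dictionary exponent} $s_\D(\F)$ is defined in the same way, with the networks replaced by sums $\sum_jc_j\phi_j$ of at most $N$ terms in which $j\le N^C$ and $|c_j|\le N^C$.
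\end{definition}

We use Stechkin's inequality \cite{DeV}: for $0<\tau<2$, deleting the $M$ largest entries of a sequence $c$ leaves a sequence of $\ell^2$-norm at most $M^{1/2-1/\tau}\|c\|_{\ell^\tau}$.

Let $\W$ be the real orthonormal Meyer basis \cite{Mey}. Its elements are $\psi_{j,l}=2^{jd/2}\psi(2^j\cdot-l)$ with $j\in\Z$ and $l\in\Z^d$. Here $\psi$ runs through $2^d-1$ functions with $\hat\psi\in C_c^\infty(\R^d\setminus\{0\})$. Ordered by increasing $2^{|j|}+|l|$, it is a tame dictionary.

\section{Dictionary-based neural approximation}\label{sec:main}

\subsection{Main results}

We first store a finite family in one function $U$. The operator $B_g$ below retrieves the member $g$. The operator $E$ will separate $U$ from the rest of the activation.

\begin{prop}\label{prop:table}
There are positive constants $n_0\ge3$, $c$ and $c_1,c_2,\dots$, depending only on $d$, with the following property. Let $n\ge n_0$. Let $\G$ be a family of at most $n$ real functions, each supported in $\{|x|\le n\}$ and of norm at most $n$. Then there are a real even Schwartz function $U$ and network operators $E$ and $B_g$, $g\in\G$, such that:
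\begin{enumerate}
\item[\rm(i)] $\|U\|_{(m)}\le n^{c_m}$ for all $m\ge1$, and, as we prefer, either $U$ or $\hat U$ is supported in the unit ball;
\item[\rm(ii)] $E$ is a convex combination of at most $\Lambda(n)^c$ dilations $f\mapsto f(\gamma\,\cdot)$ with $1\le\gamma\le1+1/n$;
\item[\rm(iii)] $B_g$ has width at most $\Lambda(n)^c$, its size and norm are at most $n^c$, and
\[
\|B_gU-g\|\le\|\hat g\|_{L^2(|\xi|>n)}+\frac cn,\qquad\|B_g\|\,\|EU\|\le\frac2n.
\]
\end{enumerate}
\end{prop}

The proposition is proved in Section~\ref{subsec:proof}. We now deduce the main theorem by adding tables of rapidly increasing length.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\D_i=(\phi_{i,j})_j$. For $n\ge n_0$, apply Proposition~\ref{prop:table} to
\[
\G_n=\big\{\mathbf 1_{\{|x|\le n\}}\phi_{i,j}:\ i,j\le\sqrt n,\ \|\phi_{i,j}\|\le n\big\},
\]
always with the same alternative in (i). Call the resulting function $U_n$. Choose integers, in this order,
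\[
a\ge c_r+1,\qquad m\ge a+c+2,\qquad L\ge\max\{c_m,\,a+c+1\}.
\]
We may assume that $n_0$ is an integer. Put
\[
\mathcal N=\{n_0,\ n_0^{L},\ n_0^{L^2},\dots\},\qquad\rho=\sum_{n\in\mathcal N}n^{-a}U_n.
\]
Since $\|n^{-a}U_n\|_{(r)}\le1/n$, the series defines an even function in $\A_r$. Either $\rho$ or $\hat\rho$ is supported in the unit ball.

Fix $n\in\mathcal N$ and $g\in\G_n$, and let $E$ and $B_g$ be the corresponding operators. Set
\[
H=(I-E)^m,\qquad\Psi=\delta^{-1}n^aB_gH\sigma.
\]
This is a network of width at most $\Lambda(n)^C$ and size at most $n^C$. Here and below, $C$ is independent of $n$ and $g$. Write
\[
\sigma=\sigma_-+\delta n^{-a}U_n+\sigma_+,
\]
where $\sigma_-$ contains $\sigma_0$ and the terms with $n'<n$, and $\sigma_+$ contains the terms with $n'>n$. We estimate the three contributions to $\Psi$.

For $n'<n$ in $\mathcal N$, we have $\|U_{n'}\|_{(m)}\le(n')^L\le n$. Also $X^m\sigma_0\in L^2$ by \eqref{eq:decay}. Hence $\|X^m\sigma_-\|\le Cn$. Using (ii) and \eqref{eq:dil} $m$ times, we obtain
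\[
n^a\|B_gH\sigma_-\|\le n^{a+c-m}\|X^m\sigma_-\|\le C/n.
\]
Next, $\|\sigma_+\|\le Cn^{-L}$ and $\|H\|\le2^m$, so
\[
n^a\|B_gH\sigma_+\|\le Cn^{a+c-L}\le C/n.
\]
Finally, $E$ is a contraction, so the binomial formula gives $\|HU_n-U_n\|\le2^m\|EU_n\|$. With (iii), these estimates yield
\begin{equation}\label{eq:read}
\|\Psi-g\|\le\|\hat g\|_{L^2(|\xi|>n)}+C/n.
\end{equation}

Now fix $i$, and let $j\le N$. Let $n$ be the least element of $\mathcal N$ with $n\ge N^A$, where $A$ is a large constant. Then $n\le N^{AL}$, and $g=\mathbf 1_{\{|x|\le n\}}\phi_{i,j}$ belongs to $\G_n$. By \eqref{eq:read} and \eqref{eq:tame},
\[
\|\Psi-\phi_{i,j}\|\le2\|\phi_{i,j}-g\|+\|\widehat{\phi_{i,j}}\|_{L^2(|\xi|>n)}+\frac Cn\le CN^Cn^{-\eta}\le\frac1N
\]
for $A$ large enough. Since $\Lambda(N^{AL})\le\Lambda(N)^C$ for $N\ge3$, the width and size are as claimed.
\end{proof}

\begin{corollary}\label{cor:exp}
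The activations of Theorem~\ref{thm:main} satisfy $s_\sigma(\F)\ge\sup_is_{\D_i}(\F)$ for every bounded $\F\subset L^2(\R^d)$. Moreover, for $1\le r<\infty$,
\[
\max_{\sigma\in\A_r}s_\sigma(\F)=\sup_{\D\ \mathrm{tame}}s_\D(\F).
\]
The maximum is attained by a band-limited activation and by a compactly supported one, each even and of integral one.
\end{corollary}

\begin{proof}
Consider a sum of $N$ terms $c_j\phi_j$ with $j,|c_j|\le N^C$. Apply Theorem~\ref{thm:main} to each term, with $\lceil N^{C+s+1}\rceil$ in place of $N$. We obtain a network of polynomial size and width at most $N\Lambda(N)^{C'}=N^{1+o(1)}$ that is within $N^{-s}$ of the sum. This proves the first assertion.

Now choose dictionaries whose exponents tend to the supremum. Take for $\sigma_0$ the multiple of a Gaussian for which $\int\sigma=1$. Then $s_\sigma(\F)$ is at least the supremum.

Conversely, let $\sigma\in\A_1$. List the neurons $\sigma(\gamma\cdot+\theta)$ with rational parameters by increasing height, that is, by the largest absolute value of a numerator or denominator. This dictionary is tame with $\eta=\frac12$. Among parameters of size at most $W$, a neuron depends on its parameters with an $L^2$ Lipschitz constant at most $CW^C$. Rounding the parameters with polynomial precision therefore shows that the exponent of this dictionary is at least $s_\sigma(\F)$.
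\end{proof}

\begin{example}\label{ex:barron}
Fix a real Schwartz function $w$ with $\|w\|=1$ and with $\hat w$ supported in $\{|\xi|\le\frac12\}$. For $\vartheta>0$, consider the windowed version of Barron's class \cite{Bar},
\[
\B_\vartheta=\Big\{w(x)\sum_{\omega\in\Z^d}c_\omega e^{2\pi i\omega\cdot x}:\ c_{-\omega}=\overline{c_\omega},\ \sum_\omega(1+|\omega|)^\vartheta|c_\omega|\le1\Big\}.
\]
The terms of the series are orthogonal. We claim that
\begin{equation}\label{eq:barron}
\max_{\sigma\in\A_r}s_\sigma(\B_\vartheta)=\frac12+\frac\vartheta d\qquad(1\le r<\infty).
\end{equation}

The functions $w\cos(2\pi\omega\cdot x)$ and $w\sin(2\pi\omega\cdot x)$, ordered by $|\omega|$, form a tame dictionary. Keep the terms with $|\omega|\le N^{1/d}$ and the $N$ largest remaining pairs. By Stechkin's inequality the error is $O(N^{-1/2-\vartheta/d})$. Discarding the terms with $|\omega|>N^C$ costs at most $N^{-C\vartheta}$. Corollary~\ref{cor:exp} gives the lower bound in \eqref{eq:barron}.

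For the upper bound, put coefficients $\pm cM^{-1-\vartheta/d}$ on the $M$ lowest pairs of frequencies, with $c>0$ small. The Varshamov--Gilbert bound gives $2^{c'M}$ members of $\B_\vartheta$ at mutual distances at least $c'M^{-1/2-\vartheta/d}$. For any fixed $A$, rounding gives an $N^{-A}$-net with $e^{O(N\log N)}$ elements for the networks of width $N$ and size $N^C$. Taking $M$ to be a large multiple of $N\log N$ proves the claim.
\end{example}

\begin{example}\label{ex:cartoon}
Consider the class of piecewise $C^2$ functions on the unit square with $C^2$ edges. Curvelets form a tame dictionary and attain the optimal exponent $1$ on this class, while wavelets have exponent $\frac12$ \cite{CD}. Hence a W$\vec B$-Net attains the exponent $1$. One activation can serve for this class and for all the classes $\B_\vartheta$ in the plane.
\end{example}

\subsection{Proof of Proposition~\ref{prop:table}}\label{subsec:proof}

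The following lemma provides the positions of the entries. For each position it also provides a sparse measure whose Fourier transform cancels all other positions.

\begin{lemma}\label{lem:address}
Let $h\ge2$ and $Q=4h^3$. There is a set $\T\subset[1,2Q^{h^2}]$ of $(h!)^h$ numbers with the following property. For every $k\ge1$ and $t\in\T\cup\{0\}$, there is a probability measure $\mu_t$ on $[0,(h+1)kQ]$ with at most $(kQ)^{h+1}$ atoms such that
\begin{equation}\label{eq:address}
\big|\hat\mu_t\big((t'-t)\zeta\big)\big|\le2^{-k}
\end{equation}
whenever $t'\in\T\cup(-\T)$, $t'\ne t$, and $\big||\zeta|-1\big|\le Q^{-h}$.
\end{lemma}

\begin{proof}
Divide $\{0,\dots,h^2-1\}$ into $h$ consecutive blocks of length $h$. Put $t_*=Q^{h^2}$. Let $\T$ consist of the numbers
\[
t=t_*+\sum_{i=0}^{h^2-1}u_iQ^i
\]
whose digits $u_i$ form a permutation of $0,\dots,h-1$ on each block. There are $(h!)^h$ such numbers, and they lie in $[t_*,1.1\,t_*]$.

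To $t\in\T$ we attach $h+1$ \emph{steps} in $(0,1]$, namely
\[
b_*=\frac1{4t_*}\qquad\text{and}\qquad b_J=\frac1{h^3}\sum_{i\in J}u_iQ^{-i}\quad\text{for each block }J.
\]
To $t=0$ we attach only $b_*$. We claim that, for each $t'$ in the statement, some step $b$ of $t$ makes $z=b(t'-t)$ satisfy
\begin{equation}\label{eq:z}
|z|\le Q^{h-1},\qquad\dist(z,\Z)\ge2/Q.
\end{equation}

If $t=0$ or $t'<0$, take $b=b_*$. Then $0.25\le|z|\le0.55$, and \eqref{eq:z} holds because $Q\ge32$.

Otherwise, write the digits of $t'$ as $u_i+\Delta_i$. Let $J$ be the highest block on which $\Delta\ne0$, and take $b=b_J$. Then
\[
z=\frac1{h^3}\sum_{i\in J}\ \sum_{0\le i'\le\max J}u_i\Delta_{i'}Q^{i'-i}.
\]
Summing two geometric series gives $|z|\le4(h-1)^2h^{-3}Q^{h-1}\le Q^{h-1}$. The terms with $i'>i$ are integers, since $h^3$ divides $Q$. The terms with $i'<i$ have total absolute value at most $1/(Q-1)\le2/Q$.

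On $J$, the vectors $u$ and $u+\Delta$ are distinct permutations of the same digits. They have equal Euclidean norms and differ in at least two places. The terms with $i'=i$ therefore add up to
\[
\frac1{h^3}\sum_{i\in J}u_i\Delta_i=-\frac1{2h^3}\sum_{i\in J}\Delta_i^2\in\Big[-\frac12,-\frac4Q\Big].
\]
This proves \eqref{eq:z}.

For each step $b$ of $t$, take the $k$-fold convolution of the uniform probability measure on $\{0,b,\dots,(Q-1)b\}$. It has at most $kQ$ atoms, all in $[0,kQ]$. Let $\mu_t$ be the convolution of these measures over the steps of $t$. By \eqref{eq:z} and the condition on $\zeta$, we have $\dist(z\zeta,\Z)\ge1/Q$. Hence
\[
\Big|\frac1Q\sum_{l=0}^{Q-1}e^{-2\pi ilz\zeta}\Big|\le\frac1{2Q\dist(z\zeta,\Z)}\le\frac12.
\]
This factor occurs $k$ times in $\hat\mu_t((t'-t)\zeta)$, and all other factors have modulus at most one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:table}]
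In this proof, constants depend only on $d$ unless a subscript indicates otherwise. Let $h\ge2$ be the least integer with $(h!)^h\ge n^2$. Let $Q$ and $\T$ be as in Lemma~\ref{lem:address}, and put $K=2Q^h$. Then $h^2\log h\asymp\log n$ and $\log h\asymp\log\log n$. Consequently,
\begin{equation}\label{eq:sizes}
Q^{h^2}\le n^C,\qquad K\le\Lambda(n)^C,\qquad(\log n)^{h+1}\le\Lambda(n)^C.
\end{equation}

\smallskip\noindent\textbf{Step 1: narrow frequency bands.}
Choose $0\le\varphi\in C_c^\infty(-1,1)$ with $\sum_{p\in\Z}\varphi(\cdot-p)=1$. Choose an even smooth function $0\le\chi\le1$ on $\R^d$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. For $g\in\G$ and integers $|p|\le P:=\lceil(2d+3)K\log n\rceil$, define real Schwartz functions $g_p$ by
\[
\hat g_p(\xi)=\hat g(\xi)\,\chi(\xi/n)\,\varphi(K\log|\xi_1|-p).
\]
There are $2P+1\le\Lambda(n)^C$ of them. This number is at most $n$ if $n_0$ is large.

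The sum of the multipliers takes values in $[0,1]$. It equals one when $|\xi|\le n$ and $|\xi_1|\ge n^{-2d-3}$. The remaining part of $\{|\xi|\le n\}$ has measure at most $Cn^{-d-4}$, and $\|\hat g\|_\infty\le Cn^{d/2+1}$. Thus
\begin{equation}\label{eq:bands}
\Big\|g-\sum_pg_p\Big\|\le\|\hat g\|_{L^2(|\xi|>n)}+\frac Cn.
\end{equation}

Put $\lambda_p=e^{p/K}$, so that $\lambda_p^{\pm1}\le n^C$. The function $v=g_p(\cdot/\lambda_p)$ satisfies
\begin{equation}\label{eq:items}
\operatorname{supp}\hat v\subset\big\{\big||\xi_1|-1\big|\le Q^{-h},\ |\xi|\le n^C\big\},\qquad\|v\|_{(m)}\le n^{C_m}.
\end{equation}
The support condition follows from $e^{1/K}-1\le2/K$. For the norm bound, note that $|\partial^\nu\hat g|\le C_\nu n^{|\nu|+d/2+1}$. The derivatives of order $|\nu|$ of the multiplier are at most $C_\nu(Kn^{2d+3})^{|\nu|}$. Every Schwartz seminorm of $\hat g_p$, and hence of $v$, is therefore bounded by a power of $n$.

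\smallskip\noindent\textbf{Step 2: the table.}
There are at most $n^2$ pairs $(g,p)$. Assign to them distinct numbers $t(g,p)\in\T$, and put $v_{t(g,p)}=g_p(\cdot/\lambda_p)$. Put $v_t=0$ for unused $t\in\T$ and for $t=0$, and put $v_{-t}(x)=v_t(-x)$. With $e_1$ the first coordinate vector and $T\ge1$ to be chosen, define
\[
V(x)=\sum_{t\in\T\cup(-\T)}v_t(x-Tte_1).
\]
This function is even, and the sum has at most $2n^2$ nonzero terms. For $t\in\T\cup\{0\}$, define the network operator
\[
R_tf(x)=\int f\big((1+\beta/T)x+Tte_1\big)\,d\mu_t(\beta).
\]
It is a contraction of $L^2$.

\smallskip\noindent\textbf{Step 3: cancellation.}
Apply $R_t$ to the term of $V$ with index $t'$. In the variable $y=x-T(t'-t)e_1$, the result is
\begin{equation}\label{eq:term}
\int v_{t'}\big((1+\beta/T)y+\beta(t'-t)e_1\big)\,d\mu_t(\beta).
\end{equation}
Let $\beta_*=(h+1)kQ$. By \eqref{eq:dil}, replacing $(1+\beta/T)y$ by $y$ changes \eqref{eq:term} in norm by at most
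\[
\frac{\beta_*}T\,\big(1+\beta_*|t'-t|\big)\,\big\|(1+|y|)\nabla v_{t'}\big\|\le\frac{n^C\beta_*^2}T.
\]
After this replacement, the Fourier transform of \eqref{eq:term} is
\[
\hat v_{t'}(\xi)\,\hat\mu_t\big(-(t'-t)\xi_1\big).
\]
For $t'=t$ this is $\hat v_t$. For $t'\ne t$, its norm is at most $2^{-k}\|v_{t'}\|$, by \eqref{eq:address} and \eqref{eq:items}. Summing over $t'$ gives
\[
\|R_tV-v_t\|\le n^C\big(2^{-k}+\beta_*^2/T\big),
\]
with $C$ independent of $k$ and $T$.

Put $S=\sum_{|p|\le P}\lambda_p^{-d/2}\le n^C$. Choose $k=\lceil C'\log n\rceil$ and $T=n^{C'}$, with $C'$ so large that $\beta_*/T\le1/n$ and
\begin{equation}\label{eq:R}
\|R_tV-v_t\|\le\frac1{nS}\qquad(t\in\T\cup\{0\}).
\end{equation}
By \eqref{eq:sizes}, each $R_t$ has width at most $(kQ)^{h+1}\le\Lambda(n)^C$ and size at most $n^C$. Define
\[
E=R_0,\qquad B_g^0f(x)=\sum_{|p|\le P}\big(R_{t(g,p)}f\big)(\lambda_px).
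\]
Then (ii) holds. The operator $B_g^0$ has width at most $\Lambda(n)^C$, size at most $n^C$ and norm at most $S$. By \eqref{eq:R},
\begin{equation}\label{eq:B0}
\Big\|B_g^0V-\sum_pg_p\Big\|\le\frac1n,\qquad\|B_g^0\|\,\|EV\|\le\frac1n.
\end{equation}
Also, \eqref{eq:items} gives $\|V\|_{(m)}\le n^{C_m}$ and $\operatorname{supp}\hat V\subset\{|\xi|\le n^C\}$.

\smallskip\noindent\textbf{Step 4: the support condition.}
In the band-limited case, put $V_1=V$ and $\lambda=n^{-C}$. In the compactly supported case, put $V_1=\chi(2\,\cdot/\lambda)V$, where $\lambda$ is a power of $n$ so large that
\[
\|V_1-V\|\le2\lambda^{-1}\big\||x|V\big\|\le\frac1{nS}.
\]
In both cases \eqref{eq:B0} holds for $V_1$, with $2/n$ in place of $1/n$. Set
\[
U=V_1(\lambda\,\cdot),\qquad B_gf=B_g^0[f(\cdot/\lambda)].
\]
Then (i) holds, $B_gU=B_g^0V_1$, and $\|B_g\|\,\|EU\|=\|B_g^0\|\,\|EV_1\|$. The rescaling changes sizes and norms by at most a power of $n$. Together with \eqref{eq:bands}, this proves (iii).
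\end{proof}

\section{Neural networks with smooth activation functions}\label{sec:smooth}

We now show that the restriction $r<\infty$ cannot be removed. In the next theorem, the inequality $s_\sigma\ge s_\W$ is of the type proved in \cite{KP,HR}, and we obtain it by the scheme of \cite{HR}.

\begin{theorem}\label{thm:wavelet}
Let $\sigma\in\A_\infty$, and let $\F\subset L^2(\R^d)$ be bounded. Then $s_\sigma(\F)\le s_\W(\F)$, with equality if $\int\sigma\ne0$.
\end{theorem}

\begin{proof}
Let $b$ range over a bounded set of smooth functions supported in a ball of radius $2$ about a point $x_0$. The decay and vanishing moments of the Meyer wavelets give, for every $A$,
\[
|\langle b,\psi_{j,l}\rangle|\le C_A
\begin{cases}
2^{-jA}(1+|2^{-j}l-x_0|)^{-A},&j\ge0,\\
2^{jd/2}(1+|l-2^jx_0|)^{-A},&j<0.
\end{cases}
\]
The coefficients are thus uniformly bounded in $\ell^\tau$ for each $0<\tau\le1$. By dyadic rescaling, the same holds for all $|\gamma|^{d/2}b(\gamma\cdot+\theta)$.

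By \eqref{eq:decay}, a dyadic partition of unity gives $\sigma=\sum_{i\ge0}2^{-id}b_i(2^{-i}\cdot)$, with the $b_i$ in such a bounded set. Hence every network $\Psi$ of width $N$ and size $W$ satisfies
\[
\sum|\langle\Psi,\psi_{j,l}\rangle|^\tau\le C_\tau NW^{(1+d/2)\tau}.
\]
Keeping its $M$ largest wavelet terms leaves an error at most
\[
C_\tau M^{1/2}(N/M)^{1/\tau}W^{1+d/2}.
\]
Let $W=N^C$ and $M=\lceil N^{1+\varepsilon}\rceil$. For any $\varepsilon,A>0$, this error is $O(N^{-A})$ once $\tau$ is small enough.

It remains to bound the indices of the retained terms. We have $|\Psi(x)|\le N^{C'}(1+|x|)^{-d-\epsilon}$, and it follows that
\[
|\langle\Psi,\psi_{j,l}\rangle|\le CN^{C'}(2^{|j|}+|l|)^{-d/4}.
\]
Indeed, the $L^1$--$L^\infty$ estimates give the factor $2^{-|j|d/2}$, which suffices if $2^{|j|}>|l|^{1/2}$. Otherwise, split the integral at $|x|=2^{-j-1}|l|$ and apply the Cauchy--Schwarz inequality to each part. We may therefore discard the retained terms beyond a polynomial depth at a further cost $O(N^{-A})$. Since $\varepsilon$ and $A$ are arbitrary, $s_\sigma\le s_\W$.

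Now assume $\int\sigma\ne0$. By \eqref{eq:decay}, $\hat\sigma$ is continuous, smooth away from the origin and rapidly decreasing. For a fixed large $\gamma$, the Fourier transform of $\sigma_\gamma=\sigma(\gamma\,\cdot)$ has no zero on $\operatorname{supp}\hat\psi$. Define a real Schwartz function $u$ by $\hat u=\hat\psi/\hat\sigma_\gamma$. By Poisson summation, the function
\[
h^d\sum_{l\in\Z^d}u(hl)\,\sigma_\gamma(\cdot-hl)
\]
has Fourier transform $\hat\sigma_\gamma\sum_l\hat u(\cdot+l/h)$. It differs from $\psi$ by $O(h^A)$ for every $A$ as $h\to0$. This remains true if we keep only the $O(h^{-2d})$ terms with $|l|\le h^{-2}$. Take $h=N^{-\varepsilon}$ and substitute these networks into an $N$-term wavelet sum. The result has width $O(N^{1+2d\varepsilon})$ and polynomial size, and the added error is smaller than any power of $1/N$. Hence $s_\sigma\ge s_\W$.
\end{proof}

\begin{example}\label{ex:gap}
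The Meyer coefficients of $w(x)\cos(2\pi\omega\cdot x)$ are $O(|\omega|^{-d/2})$. To see this, use $\|\psi_{j,l}\|_{L^1}\le C2^{-jd/2}$ when $2^j\ge c|\omega|$; for smaller $j$ and large $|\omega|$ the Fourier supports are disjoint. Thus $c'|\omega|^d$ wavelets leave a fixed fraction of the norm, and $s_\W(\B_\vartheta)\le\vartheta/d$. In contrast with \eqref{eq:barron},
\[
s_\sigma(\B_\vartheta)\le\frac\vartheta d\qquad\text{for every }\sigma\in\A_\infty.
\]
This includes $e^{-|x|^2}\cos(\tau\cdot x)$, so oscillation under a rapidly decaying envelope gives no gain in the exponent. Likewise, no activation in $\A_\infty$ exceeds the exponent $\frac12$ in Example~\ref{ex:cartoon}.
\end{example}

The proof above uses the bound on the size. Without it, even Gaussian networks violate the wavelet Bernstein inequality when $d\ge2$ \cite{Fail}, and networks of fixed width have limits that are not networks; see \cite{FZ} for Gaussian translates. Nevertheless, the same regularity threshold governs unrestricted networks.

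\begin{theorem}\label{thm:fixed}
Let $\Sigma_N(\sigma)$ be the set of all networks \eqref{eq:net} of width $N$.
\begin{enumerate}
\item[\rm(i)] If $r<\infty$, there is a compactly supported $\sigma\in\A_r$ such that $\Sigma_N(\sigma)$ is dense in $L^2(\R^d)$ for $N=\lfloor r+d/2\rfloor+2$.
\item[\rm(ii)] If $\sigma\in\A_\infty$, then for every $N$ the closure of $\Sigma_N(\sigma)$ is contained in a countable union of compact sets. In particular, $\Sigma_N(\sigma)$ is nowhere dense.
\end{enumerate}
\end{theorem}

For (ii) we use two published results. First, the ring of germs of real analytic functions on a compact cube is Noetherian \cite{Fri}. Second, we use Hironaka's principalization theorem \cite{BM}. It states that if $F_1,\dots,F_q$ are real analytic near $z_0$ and not all identically zero, then there is a proper analytic map $\pi$ from a manifold onto a neighborhood of $z_0$ such that the ideal generated by the $F_i\circ\pi$ is locally generated by one monomial in suitable coordinates.

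\begin{proof}
(i) Put $m=N-1$ and choose $r<\kappa<m-d/2$. Let $(g_j)\subset C_c^\infty$ be dense in $L^2$. Put
\[
\sigma=\sum_ju_j,\qquad u_j=h_j^\kappa g_j(\cdot/h_j).
\]
Choose $1=h_0>h_1>\cdots$ successively so small that $u_j$ is supported in the unit ball and
\[
\|u_j\|_{C^r}\le2^{-j},\qquad\|u_j\|\le2^{-j}h_{j-1}^{\kappa+d/2},\qquad h_j^{m-\kappa-d/2}\Big\|\partial_1^m\sum_{i<j}u_i\Big\|\le2^{-j}.
\]
Write $\Delta_hf=f(\cdot+he_1)-f$. The network $h_j^{-\kappa}(\Delta_{h_j}^m\sigma)(h_j\,\cdot)$ has width $N$. It differs from $\Delta_1^mg_j$ by at most $(1+2^m)2^{-j}$. The bounded operator $\Delta_1^m$ has dense range, since its Fourier multiplier is nonzero almost everywhere. These networks are therefore dense.

\smallskip
(ii) Assume $\sigma\ne0$. Let $G$ be the group of unitary operators $f\mapsto|\gamma|^{d/2}f(\gamma\cdot+\theta)$, with coordinates $(\gamma,\theta)$. We first prove the following claim: for every compact $K\subset G$, the sums $\sum_{l=1}^N\alpha_lg_l\sigma$ of norm one with all $g_l\in K$ lie in a compact subset $C_K$ of $L^2$.

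For $z=(\alpha,g_1,\dots,g_N)$, put $\Phi(z)=\sum_l\alpha_lg_l\sigma$. By \eqref{eq:decay}, $\Phi$ is a $C^\infty$ map into $L^2$. The Gaussians $\Gamma_y=e^{-|\cdot-y|^2}$, $y\in\R^d$, span a dense subspace of $L^2$. Each function $F_y=\langle\Phi,\Gamma_y\rangle$ is real analytic, as one sees by moving the dilations and translations onto the Gaussian.

Fix $z_0$ and a small cube about it. By the Noetherian property, finitely many $F_{y_1},\dots,F_{y_q}$ generate an ideal on this cube that contains every $F_y$. Apply principalization to these functions. Consider a coordinate box on which the ideal is generated by the monomial $u^\nu$. Every $F_y\circ\pi$ is divisible by $u^\nu$ there. By density of the Gaussians, $\partial_{u_i}^l(\Phi\circ\pi)$ vanishes on $\{u_i=0\}$ for $l<\nu_i$. Taylor's formula, applied one variable at a time, gives
\[
\Phi\circ\pi=u^\nu\,\Theta
\]
with a smooth $L^2$-valued map $\Theta$.

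The monomial itself has the form $\sum_ia_i\,(F_{y_i}\circ\pi)$ with analytic $a_i$. Hence $\sum_ia_i\langle\Theta,\Gamma_{y_i}\rangle=1$, and $\Theta$ has no zero. Wherever $\Phi\circ\pi\ne0$, its normalization equals $\pm\Theta/\|\Theta\|$, and $\Theta/\|\Theta\|$ is continuous on the whole box. Since $\pi$ is proper and onto, the normalized values of $\Phi$ near $z_0$ lie in a compact set. Covering $\{|\alpha|=1\}\times K^N$ by finitely many such neighborhoods proves the claim.

Now suppose that $\Psi_i=\sum_l\alpha_{i,l}g_{i,l}\sigma$ converges to $f\ne0$. Pass to a subsequence along which each of the sequences $g_{i,l}$ and $g_{i,l}^{-1}g_{i,l'}$ either stays in a compact set or tends to infinity in $G$. Put $l$ and $l'$ in the same class when $g_{i,l}^{-1}g_{i,l'}$ stays in a compact set. By the claim, the sum over the class of $l$ has the form $b_{i,l}\,g_{i,l}f_{i,l}$. Here $b_{i,l}\ge0$, and the unit vectors $f_{i,l}$ stay in a compact set.

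Elements of $G$ tend weakly to zero at infinity, as is seen by testing on compactly supported continuous functions. So the vectors $g_{i,l}f_{i,l}$ of different classes are asymptotically orthogonal, and the numbers $b_{i,l}$ are bounded. The classes that tend to infinity then have weak limit zero. At most one class remains, and its elements stay in a compact set $K\subset G$. It follows that $f/\|f\|\in C_K$.

Exhausting $G$ by countably many compact sets proves the first assertion of (ii). Baire's theorem gives the second.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the best approximation exponent of the W$\vec B$-Net under the decay condition \eqref{eq:decay}. If the condition is imposed on all derivatives, this is the wavelet exponent. If it is imposed on finitely many, as in \cite{HLL}, this is the best exponent of any tame dictionary. Either a non-smooth activation or one with an oscillating tail can attain it.

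The activation in Theorem~\ref{thm:main} is built from the dictionaries, and the theorem does not say that a given standard activation has this property. We also do not know whether the factor $\exp(C\sqrt{\log N\log\log N})$ can be reduced to a power of $\log N$ while the size remains polynomial.

\appendix

\section{Reproducing conventional networks by a W$\vec B$-Net}

The first appendix of \cite{HLL} observes that a W$\vec B$-Net with a ridge activation is a special case of a conventional network with vector weights. Theorem~\ref{thm:main} gives a comparison in the other direction.

\begin{corollary}
Fix $r<\infty$ and countably many Lipschitz functions on $\R$, for example ReLU, $\tanh$ and $\sin$. There is $\sigma\in\A_r$ with the following property. For each function $\varrho$ in the family and each $A>0$, there is $C$ such that, for $N\ge3$, every function
\[
\mathbf 1_{[0,1]^d}(x)\sum_{l=1}^Na_l\,\varrho(w_l\cdot x+b_l),\qquad|a_l|,|w_l|,|b_l|\le N^A,
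\]
is within $N^{-A}$ in $L^2(\R^d)$ of a W$\vec B$-Net with activation $\sigma$, width at most $N\Lambda(N)^C$ and size at most $N^C$.
\end{corollary}

\begin{proof}
The function $\phi=\mathbf 1_{[0,1]^d}\,\varrho(w\cdot x+b)$ satisfies
\[
\|\phi(\cdot+y)-\phi\|\le C(1+|w|+|b|)\,|y|^{1/2}.
\]
These functions, with rational $(w,b)$ ordered by height, therefore form a tame dictionary with $\eta=\frac14$. Apply Theorem~\ref{thm:main} to these dictionaries. Round each $(w_l,b_l)$ with precision $cN^{-2A-1}$, and replace each term by a network as in the proof of Corollary~\ref{cor:exp}.
\end{proof}

\section{An elementary oscillatory activation}

The gain over wavelets also occurs for classical functions. Let $d=1$, and let $\sigma$ be the Bochner--Riesz kernel given by $\hat\sigma(\xi)=(1-\xi^2)_+^3$. This is an elementary function with an oscillating tail. It is $O(|x|^{-4})$ together with all its derivatives, so $\sigma\in\A_2$.

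\begin{prop}
For this activation, $s_\sigma(\B_\vartheta)=\vartheta+\frac12$ for every $\vartheta>0$.
\end{prop}

\begin{proof}
Let $f=w(x)\cos(2\pi\omega x+\varphi)$ with an integer $\omega\ge3$ and a real phase $\varphi$. The Fourier transform of $\lambda^7\sigma(\lambda\,\cdot)$ is $(\lambda^2-\xi^2)_+^3$. Take the fourth divided difference in $\lambda^2$ at
\[
\lambda=\omega-1,\ \omega+1,\ \omega+2,\ \omega+3,\ \omega+4,
\]
normalized so that the first coefficient is one. The other coefficients are bounded uniformly in $\omega$. The resulting function $S$ is supported in $\omega-1\le|\xi|\le\omega+4$ and is $O(\omega^3)$. It equals $(\xi^2-(\omega-1)^2)^3$ when $\big||\xi|-\omega\big|\le1$.

Put $u=\hat f/S$ on the support of $\hat f$, and $u=0$ elsewhere. Every derivative of $\omega^3u$ is bounded uniformly in $\omega$. Choose $P\in[10,30]$ with $2\omega/P\in\Z+\frac12$. The translates of $\operatorname{supp}u$ by nonzero multiples of $P$ miss $\operatorname{supp}S$. Therefore
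\[
\hat f(\xi)=S(\xi)\sum_{l\in\Z}u(\xi+lP)=S(\xi)\sum_{l\in\Z}a_le^{-2\pi il\xi/P},\qquad|a_l|\le C_A\,\omega^{-3}(1+|l|)^{-A}.
\]
The $a_l$ are real, because $u(-\xi)=\overline{u(\xi)}$. Keeping $|l|\le M$ gives a network of width $5(2M+1)$ whose size is polynomial in $\omega$ and $M$. Its error is $O(M^{-A})$ for every $A$, uniformly in $\omega$. For $0\le\omega\le2$, the same argument works with $S=\hat\sigma(\cdot/3)$ and $P=10$.

Take $M=\lceil N^\varepsilon\rceil$ for each term of the approximation in Example~\ref{ex:barron}. Letting $\varepsilon\to0$ gives $s_\sigma(\B_\vartheta)\ge\vartheta+\frac12$. The reverse inequality is contained in \eqref{eq:barron}.
\end{proof}

\end{document}
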